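# THE SHARP INFORMATION FLOOR FOR SOFTMAX HEADS, FROM ONE SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a softmax head with arbitrary rows and biases act on a random context taking finitely many values in a real inner-product space. Let $I$ be the mutual information between class and context, $D$ the dispersion of the contexts, and $R_\Delta$ the diameter of the rows. The inequality

$$I\ \le\ \tfrac18R_\Delta^2D$$

is due to Korea Superintelligence Labs, who derive it from Gibbs' inequality, Topsøe's compensation identity, a cumulant formula for softmax divergences, and Hoeffding's lemma. We give a proof that uses none of these and quotes nothing in their place. One inequality in two real variables, obtained by expanding a square, is averaged over contexts and classes. Every unwanted term vanishes, because the joint law and the product law have the same marginals. The proof covers all forms of the theorem, including the envelope and component-level forms. We also show that $1/8$ is exactly optimal for every number of classes $m\ge2$, which the source leaves open.

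## 1. Introduction

**The objects.** Let $E$ be a real inner-product space. A *head* consists of rows $\delta_1,\dots,\delta_m\in E$ and biases $b_1,\dots,b_m\in\mathbb R$. The *contexts* $h_1,\dots,h_n\in E$ have probabilities $p_1,\dots,p_n$. The class law given the $i$-th context, and its average, are

$$q_i(c)=\frac{e^{\langle\delta_c,h_i\rangle+b_c}}{Z_i},\qquad \bar q_c=\sum_ip_i\,q_i(c),\tag{1}$$

where $Z_i$ makes $q_i$ sum to $1$. The *information* and the *dispersion about a point* $x\in E$ are

$$I=\sum_{i,c}p_i\,q_i(c)\log\frac{q_i(c)}{\bar q_c},\qquad D(x)=\sum_ip_i\|h_i-x\|^2.\tag{2}$$

Put $\mu=\sum_ip_ih_i$ and $D=D(\mu)$.

**The source, and its proof.** Abrahao [1] bounded $D$ below by a multiple of $I$ for two classes and conjectured such a floor for any number of classes. Our source [6, Theorem 4.1] settled the conjecture with the bound $I\le\frac18R_\Delta^2D$.

Its proof is the only earlier one we know. It first replaces $\bar q$ by an auxiliary softmax, using the compensation identity and Gibbs' inequality. It then rewrites each resulting divergence as a centred log-moment-generating function, and bounds that by Hoeffding's lemma [5]. The constant $1/8$ comes from this last, quoted, result.

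**Results.** Theorem 4.1 below is the source's theorem, with the same hypotheses and all four conclusions. Our contribution is its proof, which compares with the earlier one as follows.

| | proof in [6] | proof here |
|---|---|---|
| handling of $\bar q$ | auxiliary softmax, compensation identity, Gibbs' inequality | it cancels together with the biases |
| handling of $Z_i$ | divergence rewritten as a log-moment-generating function | the same cancellation |
| estimate | Hoeffding's lemma, on bounded random variables | an inequality in two real numbers |
| proof of the estimate | quoted; the usual proofs differentiate twice, bound the second derivative and apply Taylor's theorem | expand a square and integrate |

Two further statements take a few lines each. Proposition 4.3 replaces the range of the logits by a variance, and Theorem 5.1 shows that no constant below $1/8$ works.

**The route.** Let $1+d$ be the density of the joint law of context and class with respect to the product of its marginals. There are two steps.

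1. Under the product law, $d$ is orthogonal to every function of the context alone or of the class alone. So in the mean of $d\log(1+d)$, the logarithm may be replaced by the centred logit $s$. This makes $I$ the mean of $\log(1+d)+ds$.
2. Pointwise, $\log(1+d)+ds\le d+(\frac12+\frac d3)s^2$. Bound $|s|$ by half the range of the logits. The same orthogonality removes the terms containing $d$, and what remains is $\frac12\cdot\frac14$ times the mean squared range.

Both steps have antecedents, which are credited in Section 7.

## 2. Preliminaries

All $q_i(c)$ and $\bar q_c$ are positive, even if some $p_i$ vanish. For an array $f=(f_{ic})$ define

$$\mathbb E_0f=\sum_{i,c}p_i\,\bar q_c\,f_{ic},\qquad\text{and put}\qquad d_{ic}=\frac{q_i(c)}{\bar q_c}-1>-1.$$

Then (2) reads $I=\mathbb E_0[(1+d)\log(1+d)]$. By (1), $\sum_c\bar q_cd_{ic}=0$ for each $i$ and $\sum_ip_id_{ic}=0$ for each $c$. Hence

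$$\mathbb E_0[d\,f]=0\qquad\text{whenever } f \text{ depends only on } i \text{ or only on } c.\tag{3}$$

## 3. The pointwise estimate

**Lemma 3.1.** *For all real $d>-1$ and all real $s$,*

$$\log(1+d)+ds\ \le\ d+\Big(\frac12+\frac d3\Big)s^2.$$

*Proof.* For $0\le t\le1$ we have $1+td>0$, so

$$0\ \le\ \frac{t\,\big((1+td)s-d\big)^2}{1+td}\ =\ (t+t^2d)\,s^2-2tds+d-\frac{d}{1+td}.$$

The integral of the right-hand side over $t\in[0,1]$ is $(\frac12+\frac d3)s^2-ds+d-\log(1+d)$. □

## 4. The floor

**Theorem 4.1** ([6, Theorem 4.1])**.** *The following hold for every head and every finitely supported law of the contexts.*

(i) *If $x\in E$ and $g_1,\dots,g_n\ge0$ are such that $\langle\delta_c-\delta_{c'},x-h_i\rangle\le g_i$ for all $i,c,c'$, then*

$$I\ \le\ \tfrac18\sum_ip_i\,g_i^2.$$

(ii) *If the rows have diameter at most $R_\Delta$, then $I\le\frac18R_\Delta^2D(x)$ for each $x\in E$.*

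(iii) *Under the same hypothesis, $I\le\frac18R_\Delta^2D$.*

(iv) *If every row has norm at most $R$, then $2I\le R^2D$. For $R>0$ this says $D\ge2I/R^2$.*

*Proof.* (i) For fixed $i$, the numbers $\langle\delta_c,h_i-x\rangle$ lie in an interval of length $g_i$. Let $a_i$ be its midpoint and put

$$s_{ic}=\langle\delta_c,h_i-x\rangle-a_i,\qquad\text{so that}\qquad s_{ic}^2\le g_i^2/4.$$

Taking logarithms in (1) gives

$$\log(1+d_{ic})=s_{ic}+\big(a_i-\log Z_i\big)+\big(\langle\delta_c,x\rangle+b_c-\log\bar q_c\big).$$

The first bracket depends only on $i$ and the second only on $c$. By (3), $\mathbb E_0[d\log(1+d)]=\mathbb E_0[ds]$. Therefore

$$I\ =\ \mathbb E_0\big[\log(1+d)+ds\big]\ \le\ \mathbb E_0\Big[d+\Big(\frac12+\frac d3\Big)\frac{g^2}4\Big]\ =\ \frac18\sum_ip_i\,g_i^2.\tag{4}$$

The inequality is Lemma 3.1, together with $s^2\le g^2/4$ and $\frac12+\frac d3>0$. The last equality holds because $\mathbb E_0[d]=\mathbb E_0[dg^2]=0$ by (3).

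The other parts are special cases, as in [6]. For (ii), Cauchy–Schwarz allows $g_i=R_\Delta\|h_i-x\|$. For (iii), set $x=\mu$. For (iv), use (iii) with $R_\Delta=2R$. □

This completes the proof of the main theorem. The source's two companion bounds come from other choices of $g$.

**Corollary 4.2** (component and margin forms; [6, Theorem 4.2, Corollary 4.3])**.** *Let $x\in E$.*

(i) *Suppose the rows have diameter at most $R_\Delta$, and a linear map $P:E\to E$ satisfies $\langle\delta_c-\delta_{c'},Py\rangle=\langle\delta_c-\delta_{c'},y\rangle$ for all $c,c',y$. Then $I\le\frac18R_\Delta^2\sum_ip_i\|P(h_i-x)\|^2$.*

(ii) *If $m=2$, then $I\le\frac18\sum_ip_i\langle\delta_1-\delta_2,h_i-x\rangle^2$.*

*Proof.* Apply Theorem 4.1(i) with $g_i=R_\Delta\|P(h_i-x)\|$ and with $g_i=|\langle\delta_1-\delta_2,h_i-x\rangle|$ respectively. □

Keeping $s^2$ in (4) gives more.

**Proposition 4.3** (the variance form)**.** *Let $w_i=\frac23q_i+\frac13\bar q$. For every $x\in E$,*

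$$I\ \le\ \tfrac12\sum_ip_i\operatorname{Var}_{c\sim w_i}\langle\delta_c,h_i-x\rangle.$$

*Proof.* The first equality in (4) holds for any numbers $a_i$. Take $a_i$ to be the mean of $\langle\delta_c,h_i-x\rangle$ under $w_i$. Lemma 3.1 and $\mathbb E_0[d]=0$ give $I\le\mathbb E_0[(\frac12+\frac d3)s^2]$, and $\bar q_c(\frac12+\frac13d_{ic})=\frac12w_i(c)$. □

## 5. Sharpness, and what any proof must contain

We use the two-context family of [6, Section 5], with biases added so that it covers every $m\ge2$.

**Theorem 5.1** (the constant is exactly $1/8$)**.** *For every $m\ge2$ and $t>0$ there is a configuration in $E=\mathbb R$, with rows of norm $\frac12$ and diameter $1$, such that*

$$D=t^2\qquad\text{and}\qquad I\ \ge\ \frac{t^2}8-\frac{t^4}{64}.$$

*Hence the constants in Theorem 4.1(iii) and (iv) are optimal for each $m\ge2$.*

*Proof.* Split the classes into two nonempty groups, with rows $\frac12$ on one and $-\frac12$ on the other. Give each class in a group of size $k$ the bias $-\log k$. Take the contexts $\pm t$ with equal probabilities, so that $D=t^2$, and put $\theta=\tanh(t/2)$.

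Given the context $\pm t$, the first group has probability $(1\pm\theta)/2$, and the law within each group is uniform. So $d$ takes the values $\pm\theta$, each with probability $\frac12$ under the product law, and

$$I(t)=\tfrac12(1+\theta)\log(1+\theta)+\tfrac12(1-\theta)\log(1-\theta).$$

Since $0\le\theta\le t/2$,

$$I'(t)=\operatorname{artanh}(\theta)\cdot\frac{1-\theta^2}2=\frac t4(1-\theta^2)\ \ge\ \frac t4-\frac{t^3}{16}.$$

Integrating from $I(0)=0$ gives the bound, and letting $t\downarrow0$ gives optimality. □

**Remark 5.2** (the floor implies Hoeffding's lemma)**.** Let $w$ be a positive probability vector and let $v\in[\alpha,\beta]^m$. In $E=\mathbb R$ take $\delta_c=v_c$ and $b_c=\log w_c$, with contexts $0$ and $1$ of probabilities $\varepsilon$ and $1-\varepsilon$. Then $q_1=w$ and $q_2(c)\propto w_ce^{v_c}$.

The second context contributes a nonnegative divergence to $I$, so Theorem 4.1(ii) at $x=1$ gives

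$$\varepsilon\sum_cw_c\log\frac{w_c}{\bar q_c}\ \le\ I\ \le\ \frac{\varepsilon(\beta-\alpha)^2}8.$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$, so that $\bar q\to q_2$. The result is

$$\log\sum_cw_ce^{v_c}-\sum_cw_cv_c\ \le\ \frac{(\beta-\alpha)^2}8.$$

Every proof of the floor must therefore prove or import something as strong as the finite form of Hoeffding's lemma. Here that work is done by Lemma 3.1 and the chain (4).

## 6. Consequences for the source's statements

Question 9.1 of [6] asks whether the supremum of $I/(R_\Delta^2D)$ equals $1/8$. By Theorem 5.1 it does. The deficit $t^2/64$, found numerically in [6, Remark 5.3], is an upper bound on the true deficit for every $t>0$.

The source's explicit witnesses at $m=2$ and $m=4$ [6, Theorems 5.2 and 6.1] can now be checked without decimal estimates of logarithms. Up to common shifts of the rows and of the biases, they are the configurations of Theorem 5.1 with equal groups and $t=\log\frac54<\frac14$. Their ratio therefore exceeds $\frac18-\frac1{1024}>\frac{31}{250}$.

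## 7. Relation to prior work

Theorem 4.1, Corollary 4.2, the reduction of both to the envelope form (i), and the extremal family belong to [6].

The cancellation is known in another setting. The quantity $L=-\mathbb E_0\log(1+d)$ is the lautum information of Palomar and Verdú [7], and the first equality in (4) says that $I+L=\mathbb E_0[ds]$. Aminian, Bu, Toni, Rodrigues and Wornell [2, Theorem 1] prove this identity for the Gibbs learning algorithm by the same observation about marginals. Their subsequent bound [2, Theorem 2] uses a sub-Gaussian hypothesis and an assumed lower bound on $L/I$. In (4), the term $L$ is absorbed pointwise instead.

Lemma 3.1 is a form of a classical inequality. Optimised over $s$, it reads

$$d-\log(1+d)\ \ge\ \frac{3d^2}{6+4d},$$

which underlies a standard proof of Pinsker's inequality. Gilardoni [4, Lemma 1 and Section 3] gives that proof, including the mixture with weights $\frac23$ and $\frac13$ that appears in Proposition 4.3. Schmitt [8, Lemma 5.1] derives the scalar inequality by applying Jensen's inequality to the integral formula for $d-\log(1+d)$ that also occurs in our proof. Leaving $s$ free lets a square do that work and lets the logit be substituted directly, so total variation and Pinsker's inequality are never needed.

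The intermediate bound on the source's route, that the divergence between two softmaxes is at most one eighth of the squared range of their logit difference, also follows from the analysis of bounded-range mechanisms in differential privacy. See Cesar and Rogers [3, Section 3], who likewise use Hoeffding's lemma.

What we claim is the observation that the cancellation and the scalar inequality together give the sharp floor in the single chain (4). We know of no earlier proof along these lines.

## 8. Verification

The results of [6] are reported there as checked in Lean 4. The proofs given here have not been formalised. They are written out in full and use no numerical computation. The proof of Theorem 4.1 depends only on (3) and Lemma 3.1, with Cauchy–Schwarz and the triangle inequality for parts (ii)–(iv).

## 9. The frontier

Theorem 5.1 uses marginals that split into two groups of mass $\frac12$. The best constant for a general prescribed marginal, asked for in [6, Question 9.2], is not determined here. Proposition 4.3 retains a dependence on $\bar q$ and may be a starting point.
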